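# Minimax spatial prediction for functional data without mixing

Claude

*Autonomous unpublished manuscript*

**Titre :** Prévision spatiale minimax pour données fonctionnelles sans hypothèse de mélange

**Abstract:** A bounded response is measured on a set $S$ of lattice sites and must be predicted at the origin with the help of a functional covariate field. Only stationarity is assumed. For every finite symmetric $S$ and every connected, totally bounded covariate space, we determine the minimax excess risk over Lipschitz regression functions up to universal constants. A full cube yields the i.i.d. rate. Deleting a fixed proportion of its sites at random changes the exponent in dimension $p$ from $2/(2+p)$ to $2/(4+p)$. An arbitrary design allows universally consistent prediction exactly when it is a van der Corput set. On some such designs, consistency is lost unless covariates are also recorded at unsampled sites.

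**Résumé :** Sous la seule hypothèse de stationnarité, nous déterminons le risque minimax de prévision pour tout plan d'échantillonnage fini et symétrique. Nous caractérisons les plans qui permettent une prévision universellement convergente, et montrons que les covariables aux sites non échantillonnés peuvent être indispensables.

**Keywords:** spatial prediction, functional data, minimax rate, sampling design, van der Corput set

**AMS subject classifications:** 62G08, 62C20, 62M30, 60G25

## 1. Introduction

In remote sensing or soil science, a curve is often available at every node of a grid, while the response is measured at fewer sites. Kernel prediction on lattices was studied by Biau and Cadre (2004), and functional covariates by Dabo-Niang et al. (2011) and recently by Bouka (2026). Ternynck (2014) multiplied the kernel on the curves by a second kernel on the sites. This improves prediction in her simulations, yet in her risk bound it only reduces the number of observations used. All these results prescribe a decay of dependence, and their bounds say little about where the sites should lie. We ask what the positions of the sites contribute when no such decay is assumed.

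For time series, prediction without mixing goes back to Ornstein (1978); see Morvai et al. (1996) and Hanneke (2022). Han et al. (2023) obtain minimax rates for Markov chains without a spectral gap, and Cohen et al. (2007) treat the sequential scanning of a complete array. For incomplete designs, Chandgotia and Weiss (2021) ask which lags determine a zero-entropy process, and give separate necessary and sufficient conditions. To our knowledge, no minimax theory for general designs is available. We give one here. The benchmarks are the i.i.d. rates of Stone (1982) and, for curves, Meister (2016).

Let $(X_i,Y_i)_{i\in\mathbb Z^N}$ be a strictly stationary field, where $Y_i$ is real and $X_i$ lies in a separable semi-metric space $(\mathcal E,d)$. Put $r(x)=\mathbb E(Y_0\mid X_0=x)$. The responses are observed on a *design* $S\subset\mathbb Z^N\setminus\{0\}$, called *symmetric* if $S=-S$. A *predictor* $\hat Y$ is a measurable function of $(Y_s)_{s\in S}$ and of the covariate field. It is *local* if it uses covariates only on $S\cup\{0\}$. Its excess risk is

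$$\mathcal R(\hat Y)=\mathbb E(Y_0-\hat Y)^2-\mathbb E(Y_0-r(X_0))^2=\mathbb E\,r(X_0)^2-\mathbb E\big[Y_0^2-(Y_0-\hat Y)^2\big].\tag{1}$$

For independent data this equals $\mathbb E(\hat Y-r(X_0))^2$. Under stationarity alone, $r$ itself cannot be estimated consistently (Nobel, 1999), so prediction is the appropriate goal.

We write $\mathcal I_L=\{1,\dots,L\}^N$, $Q_n=\{-n,\dots,n\}^N\setminus\{0\}$ and $\hat n=n^N$. We abbreviate "positive semidefinite" to "psd". The letters $c$ and $C$ stand for positive constants.

The design enters through the following notion. For $\tau>0$, a set $A\subset\mathbb Z^N$ is **$\tau$-opaque** if there is a real symmetric kernel $\Sigma$ on $A\times A$ with

$$\Sigma(i,i)=1,\qquad \Sigma(i,j)=0\ \text{ if } j-i\in S,\qquad \Sigma-\tau\ \text{ psd}.$$

Here $\tau$ is subtracted from every entry. It suffices to have $\Sigma(i,i)\le1$, since the diagonal may be increased. Opacity is preserved by translating $A$, by passing to a subset and by decreasing $\tau$. Define

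$$\delta^L_S(\tau)=L^{-N}\max\{|A|:A\subset\mathcal I_L\text{ is $\tau$-opaque}\},\qquad \delta_S(\tau)=\lim_{L\to\infty}\delta^L_S(\tau).$$

By subadditivity, the limit exists and equals the infimum over $L$.

**Remark 1.**

- An opaque set carries Gaussian variables that share a common signal of variance $\tau$, although each is independent of all those at lags in $S$.
- The kernel $\Sigma$ is an orthonormal representation in the sense of Lovász (1979). At $\tau=1$, opacity means that $A$ has no difference in $S$.

Section 2 states the results and Section 3 evaluates them on examples. Section 4 concludes, and the proofs are in the Appendix.

## 2. Assumptions and main results

- **A1:** The field is strictly stationary and $|Y_0|\le1$.
- **A2:** $r$ has a version with values in $[-1,1]$ such that $|r(x)-r(x')|\le d(x,x')$.
- **A3:** $\mathcal E$ is connected, totally bounded, and contains two points at distance at least $1$.

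**Remark 2.** There is no condition of mixing, ergodicity, local dependence or small ball probability, and the noise may depend on the covariates. After rescaling $d$, Assumption A3 covers every nontrivial compact convex set of curves.

Let $\mathcal R^*(S)=\inf_{\hat Y}\sup\mathcal R(\hat Y)$, the supremum running over all fields satisfying A1 and A2. Let $K(b)$ be the largest number of points of $\mathcal E$ at mutual distances at least $b$. For finite $S$, define the *critical bandwidth*

$$b(S)=\sup\{b\in(0,1]:\ K(b)\,\delta_S(b^2)\ge1\}.$$

**Theorem 1.** *Under A3, every finite symmetric design satisfies*

$$\frac{b(S)^2}{512}\le\mathcal R^*(S)\le273\,b(S)^2 .$$

*The lower bound holds for every finite design, symmetric or not.*

Hence $b(S)^2/512\le\mathcal R^*(S)\le273\,b(S\cap-S)^2$ for every finite $S$. The constants do not depend on $N$, $S$ or $\mathcal E$. For the cube, the definition of $b(S)$ reduces to the familiar balance $K(b)\asymp\hat nb^2$.

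**Remark 3.**

- The lower bound persists over finitely dependent fields, with a range depending on $S$ (Section 5.2.1). It therefore does not come from a failure of ergodicity.
- The predictors behind the upper bound are linear in the responses. Their weights depend on the sites and on finitely many discretized curves.
- Signs of Gaussian variables are used for lower bounds by Chandgotia and Weiss (2021) and, together with orthonormal representations, in arXiv:2612.33697 (2026, Lemma 10). The main new step here is the converse, Lemma 4: the sites at which kriging loses to a common value form an opaque set.

For consistency, symmetry is unnecessary. Define

$$\lambda(S)=\sup\{\sigma(\{0\}):\ \sigma\text{ a probability measure on }\mathbb T^N,\ \hat\sigma=0\text{ on }S\},\qquad\mathbb T=\mathbb R/\mathbb Z.$$

The sets with $\lambda(S)=0$ are the *van der Corput sets* of equidistribution theory (Bergelson and Lesigne, 2008, Theorem 1.8).

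**Theorem 2.** *Let $\mathcal E$ be separable and $S\subset\mathbb Z^N\setminus\{0\}$. The following are equivalent.*

1. *$S$ is a van der Corput set.*
2. *There are predictors $\hat Y_n$, each using finitely many responses, such that $\limsup_n\mathcal R(\hat Y_n)\le0$ for every field satisfying A1.*

For $N=1$, the squares are thus sufficient (Kamae and Mendès France, 1978), whereas the odd integers are not. By Bourgain (1987), Poincaré recurrence along $S$ is not sufficient either.

With independent observations, universal consistency requires no covariates beyond those of the sample. This is false for stationary fields.

**Theorem 3.** *Suppose $\mathcal E$ contains two points at distance at least $1$. There are a symmetric van der Corput set $S$ and $c>0$ with the following property. Every local predictor, even one using all of $S$, has $\mathcal R(\hat Y)\ge c$ for some field satisfying A1 and A2 whose covariate takes two values. Moreover, no sequence of local predictors satisfies statement 2 of Theorem 2.*

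The next result supports Ternynck's idea of weighting the sites. It applies in particular to the one-kernel estimator, however its bandwidth is chosen from the unordered sample.

**Proposition 1.** *There is $c>0$ such that, for $S=Q_n$ and $n$ large, every local predictor invariant under permutations of the pairs $(X_s,Y_s)_{s\in S}$ has $\mathcal R(\hat Y)\ge c$ for some field satisfying A1 and A2.*

### Application to spatial prediction

On $Q_n$, an explicit local predictor suffices. Partition $\mathcal E$ into $K(b)$ cells of radius at most $b$. For each translate of $\mathcal I_{n+1}$ containing $0$, take the mean response over its other sites whose curve lies in the cell of $X_0$, an empty mean being $0$. Average these means over the translates. Nearer sites belong to more translates, so the averaging plays the role of a site kernel.

In a cell with $k\ge2$ sites, leaving one out increases the residual sum of squares by at most $k\{k^2/(k-1)^2-1\}\le6$. For $k=1$ the increase is at most $1$. Jensen's inequality and stationarity therefore give, under A1–A3,

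$$\mathcal R(\hat Y)\le b^2+6K(b)/(n+1)^N .$$

Now let $(\eta_i)$ be stationary and bounded by $1$. Take $Y_i=\eta_i$ and $X_i=(\eta_{i+v})_{v\in V}$, where $V$ is finite and $0\notin V$. On a sublattice of spacing larger than $\max_{v\in V}\|v\|_\infty$, the predictor above never uses $\eta_0$. If $r$ is Lipschitz, it predicts $\eta_0$ from $(\eta_s)_{s\in Q_n}$ with excess risk $O(\hat n^{-2/(2+|V|)})$, without any mixing condition.

## 3. Examples

### 3.1. Regular designs

Suppose $S$ contains all nonzero differences of a set of $m$ sites. On a translate of that set, $\Sigma$ is the identity, so a $\tau$-opaque set contains at most $1/\tau$ of its points. Hence $\delta_S(\tau)\le1/(m\tau)$. If also $\delta_S(1)\ge c/m$, Lemma 2(c) gives

$$\delta_S(\tau)\asymp\min\{1,1/(m\tau)\}.$$

The design is then worth $m$ independent observations. Here are three cases.

- For the cube, $m=(n+1)^N$, and $(n+1)\mathbb Z^N$ is $1$-opaque.
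- For the cube with a gap, $\{g\le\|s\|_\infty\le n\}$ with $1\le g\le n/2$, a grid of spacing $g$ gives $m\asymp(n/g)^N$. Cubes of side $g$ repeated with period $n+g$ form a $1$-opaque set.
- For the $N$ coordinate axes of $Q_n$, $m=n+1$, and $\{i:\sum_ki_k\equiv0\bmod(n+1)\}$ is $1$-opaque.

### 3.2. Missing sites

Irregular designs need not behave like any number of independent observations.

**Proposition 2.** *Keep each site of $Q_n$ independently with a fixed probability $q\in(0,1)$, and call the result $S$. Let $\tau=\tau_n\in[\hat n^{-1/2},1]$ be deterministic. With probability tending to one, both $S'=S\cap-S$ and $S'=S\cup-S$ satisfy*

$$\frac{c}{\tau^2\,\hat n\log^6\hat n}\le\delta_{S'}(\tau)\le\frac{C\log^6\hat n}{\tau^2\,\hat n}.$$

Since $\mathcal R^*$ decreases with the design, Theorem 1 gives Table 1. In its last row, the worst case is taken after the design has been drawn.

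**Table 1.** *Order of $\mathcal R^*(S)$.*

| Design | $\mathcal E=[0,1]^p$ | Curves with $\log K(b)\asymp b^{-\gamma}$ |
|---|---|---|
| Full cube | $\hat n^{-2/(2+p)}$ | $(\log n)^{-2/\gamma}$ |
| Cube with a gap | $(n/g)^{-2N/(2+p)}$ | $(\log(n/g))^{-2/\gamma}$ |
| Coordinate axes | $n^{-2/(2+p)}$ | $(\log n)^{-2/\gamma}$ |
| Randomly thinned cube | $\hat n^{-2/(4+p)}$, up to logarithms | $(\log n)^{-2/\gamma}$ |

## 4. Conclusion

Under stationarity alone, the difficulty of prediction from a symmetric design is determined by two functions: the packing number of the curves and the density of opaque sets. On a full cube, mixing can be dispensed with, provided the positions of the sites are used. On other designs, the rate can change, and so can the possibility of consistent prediction.

Three questions remain open. We do not know the exact rate for every asymmetric design. We have not characterized the designs that allow local prediction, which by Theorem 3 form a proper subclass of the van der Corput sets. Finally, our general predictor solves a large convex program, and we make no claim about its computational cost.

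## 5. Appendix

### 5.1. Preliminary lemmas

The first lemma is the symmetrized operator inequality of Rudelson and Vershynin (2008, Section 3), applied to the rows of a Fourier matrix.

**Lemma 1.** *Let $\Gamma$ be an abelian group of order $M\ge3$, and put $\hat v(\chi)=\sum_iv_i\chi(i)$. For independent random signs $\epsilon_\chi$ indexed by its characters,*

$$\mathbb E\sup_v\Big|\sum_\chi\epsilon_\chi|\hat v(\chi)|^2\Big|\le C\sqrt{kM}\log^2M,$$

*where $v$ ranges over unit vectors with at most $k$ nonzero entries.*

**Lemma 2.** *In (b)–(d), let $S$ be finite.*

- (a) *A union of $q$ sets that are $\tau$-opaque is $\tau/q$-opaque.*
- (b) *There are periodic $\tau$-opaque sets, with $\Sigma$ periodic in each argument, of density arbitrarily close to $\delta_S(\tau)$.*
- (c) *$\delta_S(\tau/q)\ge1-(1-\delta_S(\tau))^q$ for integers $q\ge1$. If $\delta_S(\tau)\le1/2$, then $\delta_S(u\tau)\le4\delta_S(\tau)/u$ for all real $u\ge1$.*
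- (d) *$\delta_S(\tau)\le\lambda(S)/\tau$.*
- (e) *If $S_n\uparrow S$, then $\lambda(S_n)\downarrow\lambda(S)$.*

**Lemma 3.** *Under A3, $K(ub)\le3K(b)/u$ whenever $u\ge1$ and $ub\le1$.*

For the last two lemmas, let $(y_i)_{i\in\mathcal I_L}$ be vectors of norm at most $1$ in a real Hilbert space. Let $e_i$ be the residual of $y_i$ after orthogonal projection on the span of $\{y_j:j-i\in S\}$. For any vector $\theta$, put

$$\Delta_i(\theta)=\|e_i\|^2-\|y_i-\theta\|^2\le1 .$$

**Lemma 4.** *Let $t>0$ and $A=\{i:\Delta_i(\theta)>t\}$.*

- (a) *If $S$ is symmetric, $A$ is $t/2$-opaque.*
- (b) *For any $S$, if $\|\theta\|\le1$, $A$ is $t^3/48$-opaque.*

**Lemma 5.** *Let $\pi$ be a measurable map from $\mathcal E$ to a finite set $E$, and let $\mathcal F\subset[-1,1]^E$ be compact. Given a probability measure $\mu$ on the pairs $(y,f)\in[-1,1]^{\mathcal I_L}\times\mathcal F$, regard $y_i$ and $\theta_x=f(x)$ as vectors in $L^2(\mu)$. Suppose that*

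$$L^{-N}\sum_{i\in\mathcal I_L}\Delta_i(\theta_{x_i})\le B$$

*for every $\mu$ and every $(x_i)\in E^{\mathcal I_L}$. Then, for each $\eta>0$, there is a predictor such that every field satisfying A1 obeys*

$$\mathbb E(Y_0-\hat Y)^2\le\min_{f\in\mathcal F}\mathbb E\big(Y_0-f(\pi X_0)\big)^2+B+\eta .$$

### 5.2. Proofs

Truncating a predictor to $[-1,1]$ does not increase its risk. In all lower bounds we assume this has been done.

#### 5.2.1. Proof of Theorem 1

**Upper bound.** If $b(S)=1$, take $\hat Y=0$. Otherwise fix $b\in(b(S),1]$. Then $K(b)\delta_S(b^2)<1$, and $\delta_S(b^2)<1/2$ because $K(b)\ge2$.

Let $E$ be a $b$-separated set of $K(b)$ points. Let $\pi x$ be its first point within distance $b$ of $x$, and let $\mathcal F$ consist of the $1$-Lipschitz maps from $E$ to $[-1,1]$. By A2,

$$\mathbb E(Y_0-r(\pi X_0))^2\le\mathbb E(Y_0-r(X_0))^2+b^2.\tag{2}$$

Fix $\mu$ and $(x_i)$ as in Lemma 5, and note that $\|\theta_x-\theta_{x'}\|\le d(x,x')$. We count the sites where $\Delta_i(\theta_{x_i})>t$, for $t=16u^4b^2\le1$ with $u\ge1$.

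Choose a maximal $ub$-separated subset of $E$. Assign to each $x\in E$ a point $x'$ of this subset with $d(x,x')<ub$. Put $\ell=4u^2$ and $\tilde\theta_x=\theta_{x'}+\ell(\theta_x-\theta_{x'})$. Expanding the square gives

$$\Delta_i(\tilde\theta_x)=\ell\Delta_i(\theta_x)-(\ell-1)\Delta_i(\theta_{x'})-\ell(\ell-1)\|\theta_x-\theta_{x'}\|^2 .$$

So if $\Delta_i(\theta_x)>t$, then either $\Delta_i(\theta_{x'})>t/2$, or

$$\Delta_i(\tilde\theta_x)>\ell t/2-\ell^2u^2b^2=16u^6b^2 .$$

There are at most $K(ub)$ vectors $\theta_{x'}$ and at most $K(b)$ vectors $\tilde\theta_x$. By Lemma 4(a), the proportion of sites being counted is at most

$$K(ub)\,\delta^L_S(4u^4b^2)+K(b)\,\delta^L_S(8u^6b^2).$$

This bound does not depend on $\mu$ or $(x_i)$. By Lemmas 2(c) and 3, its limit as $L\to\infty$ is at most

$$K(b)\delta_S(b^2)\big(3u^{-5}+\tfrac12u^{-6}\big)\le4u^{-5}.$$

Integrate over $t\in(0,1]$, bounding the proportion by $1$ when $t<16b^2$. By dominated convergence, the hypothesis of Lemma 5 holds with

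$$B=16b^2+\int_1^\infty4u^{-5}\cdot64u^3b^2\,du+o(1)=272\,b^2+o(1),\qquad L\to\infty .$$

With (2), this gives $\mathcal R^*(S)\le273\,b^2$. Let $b\downarrow b(S)$.

**Lower bound.** Take $b\le1$ with $K\delta_S(b^2)\ge1$, where $K=K(b)\ge2$. Choose $b$-separated points $x_0,\dots,x_{K-1}$, and put $\tau=b^2/16$.

By Lemma 2(b), there is a periodic $\tau$-opaque set of density at least $1/(2K)$. The union of $K-1$ independent uniform translates has expected density at least $1-e^{-1/4}>1/5$. We thus obtain disjoint periodic $\tau$-opaque sets $A_1,\dots,A_{K-1}$, with periodic kernels $\Sigma_k$, whose union has density $D\ge1/5$.

For $i\in A_k$ put $G_i=\sqrt\tau\,\xi_k+G'_i$. Here $\xi_k$ is standard normal and $G'$ is an independent, centered, periodic Gaussian family with covariance $\Sigma_k-\tau$. Different values of $k$ use independent variables. With $\Phi$ the standard normal distribution function, set

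$$\phi(z)=\mathbb E(\operatorname{sign}G_i\mid\xi_k=z)=2\Phi\big(z\sqrt{\tau/(1-\tau)}\big)-1 .$$

Then $|\phi(z)|\le\sqrt\tau|z|$. For a standard normal $\xi$,

$$\mathbb E\phi(\xi)^2\ge(\mathbb E\,\xi\phi(\xi))^2=\frac{2\tau}{\pi},\qquad \mathbb E\big[\phi(\xi)^2\mathbf 1_{|\xi|>4}\big]\le0.002\,\tau.\tag{3}$$

Put $X_i=x_k$ on $A_k$, and $(X_i,Y_i)=(x_0,0)$ outside these sets. Toss one fair coin for the whole field. For $i\in A_k$, set

$$Y_i=\operatorname{sign}G_i\ \text{ on heads},\qquad Y_i=-\phi(\xi_k)\mathbf 1_{|\xi_k|>4}\ \text{ on tails}.$$

Finally, translate the field uniformly over its period.

Given $(\xi_k)$, the field is stationary, with $r(x_0)=0$ and $r(x_k)=\frac12\phi(\xi_k)\mathbf 1_{|\xi_k|\le4}$. These values lie in $[-b/2,b/2]$, so they extend to a function satisfying A2.

Now average (1) over $(\xi_k)$. Given the translation and heads, $Y_0$ is centered and independent of the data, because the corresponding Gaussian variables are uncorrelated. So $Y_0^2-(Y_0-\hat Y)^2$ has nonpositive mean on heads. On tails it is at most $Y_0^2$. By (3), the average risk is at least

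$$D\Big\{\frac14\Big(\frac2\pi-0.002\Big)-0.001\Big\}\tau\ge\frac{\tau}{32}=\frac{b^2}{512}.\qquad\square$$

To obtain finitely dependent fields, give each site an independent uniform mark and a copy of the field, the copies being independent given $(\xi_k)$. Let site $i$ use the copy with the largest mark in $i+[-R,R]^N$. Given $(\xi_k)$, the new field is stationary and $2R$-dependent, and has the same one-site law. As $R\to\infty$, all of $S\cup\{0\}$ uses the same copy with probability tending to one. Since $Y_0^2-(Y_0-\hat Y)^2\le1$, the lower bound changes by $o(1)$.

#### 5.2.2. Proof of Theorem 2

Suppose $\lambda(S)=0$, and take finite sets $S_n\uparrow S$. By Lemma 2(e), there are nested finite partitions $\Pi_n$ generating the Borel sets of $\mathcal E$ with $|\Pi_n|\lambda(S_n)\to0$.

Apply Lemma 5 to $S_n$, with $\mathcal F=[-1,1]^{\Pi_n}$. By Lemmas 4(b) and 2(d), its hypothesis holds, as $L\to\infty$, with

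$$B=\int_0^1\min\{1,48|\Pi_n|\lambda(S_n)t^{-3}\}\,dt+o(1)\le6\big(|\Pi_n|\lambda(S_n)\big)^{1/3}+o(1).$$

Let $r_n(X_0)$ be the conditional mean of $Y_0$ given the cell of $X_0$. We obtain predictors with

$$\mathcal R(\hat Y_n)\le\mathbb E\big(r_n(X_0)-r(X_0)\big)^2+6\big(|\Pi_n|\lambda(S_n)\big)^{1/3}+1/n .$$

The right side tends to zero by martingale convergence.

Conversely, suppose $\hat\sigma=0$ on $S$ and $\tau=\sigma(\{0\})>0$. Put $G_i=\sqrt\tau\,\xi+G'_i$, where $\xi$ is standard normal and $G'$ is an independent centered Gaussian field with covariance function $\operatorname{Re}\hat\sigma-\tau$. Take a constant covariate and $Y_i=\operatorname{sign}G_i$.

Given $\xi$, this field satisfies A1. Unconditionally, $Y_0$ is centered and independent of $(Y_s)_{s\in S}$. By (1) and the first inequality of (3), every predictor has average risk at least $2\tau/\pi$. The risks are bounded, so Fatou's lemma gives a value of $\xi$ for which $\limsup_n\mathcal R(\hat Y_n)\ge2\tau/\pi$. $\square$

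#### 5.2.3. Proof of Theorem 3

It suffices to treat $N=1$. For larger $N$, place the design on the first axis and let the field depend on the first coordinate only.

Step 1 samples the rank-one Cayley graph, a relative of the short code of Barak et al. (2015), in the manner of Alon and Roichman (1994). Step 2 passes to the integers by rotations, as is customary in constructions following Kříž (1987).

**Step 1: finite groups.** Fix $k\ge1$. In the additive group of $n\times n$ matrices over $\mathbb F_2$, draw $n^3$ independent matrices $uv^\top$, with $u$ and $v$ uniform in $\mathbb F_2^n$. Each character takes the form $(-1)^{u^\top Qv}$ on these matrices, and has mean $2^{-\operatorname{rank}Q}\ge0$.

By Hoeffding's inequality, all characters have empirical mean at least $-1/k$, except with probability at most $2^{n^2}e^{-n^3/(2k^2)}$. With probability tending to one, the vectors $u$ are distinct and nonzero, and so are the vectors $v$. For large $n$ we therefore obtain a matrix group $\Gamma_k$ and a subset $T_k$ such that:

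- its elements have rank $1$, and differences of distinct elements have rank $2$;
- every character has mean at least $-1/k$ on $T_k$.

The function $2^{-\operatorname{rank}x}=\mathbb P_v(xv=0)$ is positive definite, being an average of indicators of subgroups. Hence so is $\kappa(x)=\prod_k2^{-\operatorname{rank}x_k}$ on $\Gamma=\prod_k\Gamma_k$. Embed each $T_k$ in its own factor and let $T$ be their union. For distinct $t,t'\in T$,

$$\kappa(t)=\tfrac12,\qquad\kappa(t-t')=\tfrac14.\tag{4}$$

**Step 2: the design.** Identify $\Gamma_k$ with $\{0,\frac12\}^{m_k}\subset\mathbb T^{m_k}$, and put $\eta_k=2^{-k}/(40m_k)$. We construct $\alpha_k\in\mathbb T^{m_k}$ and finite symmetric sets $S_k\subset\mathbb Z\setminus\{0\}$ with $\lambda(S_k)\le2/k$ and, in the sup distance,

$$\operatorname{dist}(s\alpha_k,T_k)\le\eta_k,\qquad\operatorname{dist}(s\alpha_l,0)\le\eta_l\quad(s\in S_k,\ l\ne k).\tag{5}$$

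At stage $k$, choose $\alpha_k$ so close to $0$ that (5) holds for the earlier sets. Require also that $1$ and the coordinates of $\alpha=(\alpha_1,\dots,\alpha_k)$ be rationally independent.

On $\mathbb T^{m_1+\dots+m_k}$, let $F$ be the convolution of the uniform law on $T_k$ with a product of triangular densities, of half-width $\eta_l$ in block $l$. Then $F$ is continuous and even, $F(0)=0$, $\hat F(0)=1$ and $\hat F\ge-1/k$. Put $S'=\{s\in\mathbb Z:F(s\alpha)>0\}$.

The averages $n^{-1}\sum_{s=1}^nF(s\alpha)e^{-2\pi\mathrm is\omega}$ are bounded. They converge to $\hat F(h)$ if $\omega=h\cdot\alpha$ for an integer vector $h$, and to $0$ otherwise. This is clear for trigonometric polynomials, and follows for $F$ by uniform approximation.

Integrating against a probability measure $\sigma$ with $\hat\sigma=0$ on $S'$ gives $0\ge\sigma(\{0\})-1/k$. By Lemma 2(e), some finite symmetric $S_k\subset S'$ has $\lambda(S_k)\le2/k$. This completes the induction, and $S=\bigcup_kS_k$ is a van der Corput set.

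**Step 3: a latent field.** Take independent uniform $\zeta_k\in\mathbb T^{m_k}$. Define $z(i)\in\Gamma$ by rounding each coordinate of $(\zeta_k+i\alpha_k)_k$ down to $0$ or $\frac12$.

Given $\zeta$, let $(V_i)$ be centered Gaussian with covariance $\kappa(z(i)-z(j))$. Independently, attach one uniform variable on $[0,1]$ to each distinct value of $z(i)$, these being independent, and call it $U_i$. A shift of $i$ rotates $\zeta$, so $(V_i,U_i)$ is stationary. The pair $(V_0,U_0)$ is independent of $\zeta$.

Let $\Omega_0$ be the event that every coordinate of every $\zeta_k$ is farther than $\eta_k$ from $\{0,\frac12\}$. Its probability is at least $1-\sum_k4m_k\eta_k=0.9$. On $\Omega_0$, (5) gives $z(s)-z(0)\in T$ for all $s\in S$.

By (4), given $\zeta\in\Omega_0$, $V_0=v$ and $U_0$, the distinct pairs among $(V_s,U_s)_{s\in S}$ are i.i.d. with law $\mathcal N(v/2,3/4)\otimes\mathrm{Unif}[0,1]$.

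**Step 4: masking.** For large $a$, define two sets of values of $(V,U)$:

$$B_1=[2a,2a+1]\times[0,1],\qquad B_2=[a,a+1]\times[0,c_a].$$

Choose $c_a\le1$ so that their unconditional probabilities satisfy $p_1=p_2/10$. Let $q_1(v)$ and $q_2(v)$ be their probabilities under the conditional law of Step 3.

The ratio of the conditional to the unconditional density at $v'$ is proportional to $\exp\{v'^2/2-\frac23(v'-v/2)^2\}$. So, uniformly in $v\in[a,a+1]$,

$$q_1/p_1=e^{a^2/2+O(a)},\qquad q_2/p_2=e^{a^2/3+O(a)}.$$

Fix $a$ so that $q_2\le q_1/10$ on this interval. Thus $B_1$ is the rarer set, but it dominates what is seen from $B_2$.

Draw independently a uniform sign $\theta$ and a uniform $w\in[-1,1]$. Take $x_0,x_1$ at distance at least $1$, and define the field from $(V_i,U_i)$ as follows.

- Outside $B_1\cup B_2$, set $(X_i,Y_i)=(x_0,0)$.
- On $B_2$, set $(X_i,Y_i)=(x_1,\theta)$.
- On $B_1$, set $X_i=x_1$, with $Y_i=1$ if $U_i\le(1+w)/2$ and $Y_i=-1$ otherwise.

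Given $(\theta,w)$, A1 and A2 hold. Comparing $r$ with $\theta\mathbf 1_{\{x_1\}}$ gives

$$\mathbb E(Y_0-r(X_0))^2\le4p_1=0.4\,p_2.$$

Now condition on $\zeta\in\Omega_0$ and on $(V_0,U_0)\in B_2$, so that $Y_0=\theta$. The law of the local data depends on $(\theta,w)$ only through $w'=w+\theta q_2/q_1$. The event $|w'|\le1-q_2/q_1$ has probability at least $0.9$. On it, $\theta$ remains uniform given $w'$ and the data.

Every local predictor therefore has average squared error at least $0.81\,p_2$, and average excess risk at least $0.41\,p_2$. The assertion on sequences follows from Fatou's lemma, as in Theorem 2. $\square$

#### 5.2.4. Proof of Proposition 1

Put $M=(2n+1)^N$. The additive map $\iota(i)=\sum_ki_k(2n+1)^{k-1}$ sends $Q_n\cup\{0\}$ bijectively onto the $M$ consecutive integers centered at $0$. Take a constant covariate and responses in $\{0,1\}$. The predictor is then a function $g(J)$ of the number $J$ of observed ones. Let $\rho$ be its maximal risk.

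First, for $w=0,\dots,M$, let $Y_i=1$ exactly when $(\iota(i)+U)\bmod M<w$, with $U$ uniform modulo $M$. Then $J=w-Y_0$ and $r=w/M$. Summing the risks over $w$ gives

$$(M+1)\rho\ge\sum_{j=0}^{M-1}\Big[\tfrac{j+1}M(1-g(j))^2+\tfrac{M-j}Mg(j)^2-\tfrac jM\big(1-\tfrac jM\big)\Big]\ge\sum_{j=0}^{M-1}\Big(g(j)-\frac jM\Big)^2.\tag{6}$$

Next take $w=\lfloor M/3\rfloor$ and use the same construction modulo $2w$, so that $r=1/2$. Let $H$ count the ones among the $w$ central positions. A shift by $w$ exchanges zeros and ones, so $J=2w-H+O(1)$.

As the phase varies, $H$ takes each value in $\{1,\dots,w-1\}$ twice and each of $0,w$ once. Apart from $O(1)$ phases, $Y_0=1$ exactly when $H>w/2$. Hence $\mathbb P(J=j)\le C/M$ for all $j$, and

$$\mathbb E\,|Y_0-J/M|=\tfrac12+\tfrac13\,\mathbb E\,|H/w-\tfrac12|+o(1)=\tfrac7{12}+o(1).$$

The triangle inequality in $L^2$ and (6) now give $\frac7{12}+o(1)\le(\frac14+\rho)^{1/2}+C\rho^{1/2}$. So $\rho$ is bounded away from zero. $\square$

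#### 5.2.5. Proof of Proposition 2

Restricted isometry estimates were applied to the Lovász number of random circulant graphs by Bandeira et al. (2025). Here we need a bound that is uniform over subsets.

Each choice of $S'$ keeps the pairs $\{s,-s\}$ independently, with a fixed probability $q'\in(0,1)$. On $\mathcal I_{n+1}$ put $H_{ij}=\mathbf 1_{j-i\in S'}-q'$ for $i\ne j$, and $H_{ii}=0$.

Embed $\mathcal I_{n+1}$ in $\Gamma=(\mathbb Z/(2n+1)\mathbb Z)^N$, of order $M$. For $v$ supported on $\mathcal I_{n+1}$ and $\rho_v(s)=\sum_iv_iv_{i+s}$,

$$v^\top Hv=\sum_{s\ne0}(\mathbf 1_{s\in S'}-q')\rho_v(s).$$

Let $v$ range over $k$-sparse unit vectors. By symmetrization and Jensen's inequality, $\mathbb E\sup_v|v^\top Hv|\le C\,\mathbb E\sup_v|\sum_{s\in\Gamma}g_s\rho_v(s)|$, with independent standard normal $g_s$.

By Parseval's identity, this Gaussian process has the law of $M^{-1/2}\sum_\chi g_\chi|\hat v(\chi)|^2$. The contraction principle and Lemma 1 bound the expectation by $C\sqrt k\log^{5/2}M$. So for any deterministic $k$, with probability tending to one, the principal submatrices of $H$ satisfy

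$$\max_{|A|\le k}\|H_A\|\le\sqrt k\,\ell,\qquad\ell=\log^3\hat n .$$

If $A\subset\mathcal I_{n+1}$ is $\tau$-opaque and $|A|=k$, then

$$q'(\tau k^2-k)\le q'\sum_{i\ne j}\Sigma(i,j)=-\operatorname{tr}(\Sigma H_A)\le k\|H_A\| .$$

This is impossible for $k=\lceil C\ell^2/\tau^2\rceil$ with $C$ large. Since $\delta_{S'}\le\delta_{S'}^{n+1}$, the upper bound follows.

For the lower bound, let $A$ be the largest subcube with at most $c/(\tau\ell)^2$ sites, or a single site if there is none. Put

$$\Sigma=\tau\mathbf 1\mathbf 1^\top+(1-\tau)I-\frac{\tau}{1-q'}H_A .$$

This matrix has unit diagonal and vanishes at lags in $S'$. For small $c$, $\Sigma-\tau$ is psd. Repeating $A$ and $\Sigma$ with period $2n+1$ gives $\delta_{S'}(\tau)\ge|A|/M$. $\square$

#### 5.2.6. Proofs of Lemmas 2 and 3

**Lemma 2.** (a) Make the sets disjoint and use the block-diagonal kernel. Then $v^\top\Sigma v\ge\tau\sum_l(\sum_{i\in A_l}v_i)^2\ge(\tau/q)(\sum_iv_i)^2$.

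(b) Repeat an optimal subset of $\mathcal I_L$, and its kernel, with period $L+\max_{s\in S}\|s\|_\infty$. No lag in $S$ joins different copies. Let $L\to\infty$.

(c) The first inequality follows by applying (a) to $q$ independent uniform translates of a set from (b). It implies $q\,\delta_S(q\tau)\le-\log(1-\delta_S(\tau))\le2\delta_S(\tau)$ when $\delta_S(\tau)\le1/2$. Take $q=\lfloor u\rfloor$.

(d) Take a set $A$ from (b), of density $D>0$, and extend $\Sigma$ by zero. The average of $\Sigma(i,i+s)$ over a period is a positive definite function of $s$. It equals $D$ at $0$ and vanishes on $S$. Since $\Sigma-\tau\mathbf 1_A\otimes\mathbf 1_A$ is psd, its spectral measure has mass at least $\tau D^2$ at $0$. Hence $\lambda(S)\ge\tau D$.

(e) Take a weak limit point $\sigma$ of asymptotically optimal measures for the sets $S_n$. Its transform vanishes on $S$. The portmanteau theorem gives $\sigma(\{0\})\ge\lim_n\lambda(S_n)$. The reverse inequality follows from monotonicity. $\square$

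**Lemma 3.** Take $K(ub)\ge2$ points that are $ub$-separated, and let $k=\lfloor(u-1)/2\rfloor$. By connectedness, there are points at distances $0,b,\dots,kb$ from each of them. All these points are $b$-separated, and $k+1\ge u/3$. $\square$

#### 5.2.7. Proof of Lemma 4

We use a classical fact in the spirit of Schoenberg (1938). Suppose $h(i,j)=a_i+a_j-\langle d_i,d_j\rangle$ has positive diagonal. Then $2h(i,j)=h(i,i)+h(j,j)+\|d_i-d_j\|^2>0$, and

$$\frac1{h(i,j)}=\int_0^\infty e^{-za_i}e^{-za_j}e^{z\langle d_i,d_j\rangle}\,dz$$

is psd. By Schur's product theorem, entrywise division by $h$ preserves psd kernels.

Put $\varepsilon_i=y_i-\theta$, $a_i=\langle e_i,\theta\rangle$, $d_i=\varepsilon_i-e_i$ and

$$c(i,j)=\langle e_i,y_j\rangle=a_i+\langle e_i,\varepsilon_j\rangle .$$

Then $c(i,j)=0$ when $j-i\in S$, and $c(i,i)=\|e_i\|^2\le1$. Expanding $\|d_i\|^2$ gives

$$\Delta_i(\theta)=2a_i-\|d_i\|^2.\tag{7}$$

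**(a)** On $A$, let $h(i,j)=a_i+a_j-\langle d_i,d_j\rangle$. By (7), $h(i,i)>t$. Moreover,

$$c(i,j)+c(j,i)=h(i,j)+\langle e_i,e_j\rangle+\langle\varepsilon_i,\varepsilon_j\rangle .$$

Define

$$\Sigma(i,j)=\frac t2\cdot\frac{c(i,j)+c(j,i)}{h(i,j)}.$$

Its diagonal is at most $1$. It vanishes at lags in $S$ because $S$ is symmetric, and $\Sigma-t/2$ is psd.

**(b)** On $A$ we have $t/2<a_i\le1$. Put $\eta=t/6$, and split $A$ according to the value of $\beta=\eta\lfloor a_i/\eta\rfloor$. There are at most $6/t$ classes, and $\beta\ge t/2$ in each. By Lemma 2(a), it suffices to show that each class is $t^2/8$-opaque.

Within a class, add one coordinate to the space and set

$$f_i=\big(e_i,(a_i-\beta)/\sqrt\eta\big),\qquad g_i=(\varepsilon_i,\sqrt\eta),\qquad u_i=\frac{g_i+f_i}2,\qquad v_i=\frac{g_i-f_i}2 .$$

Then $c(i,j)=\beta+\langle u_i-v_i,u_j+v_j\rangle$. Let $h(i,j)=2\beta-4\langle v_i,v_j\rangle$. Since $4\|v_i\|^2\le\|d_i\|^2+\eta$, (7) gives $h(i,i)>t-3\eta=t/2$.

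Put $P_i=u_i\otimes u_i-v_i\otimes v_i$ and $R_i=u_i\otimes v_i+v_i\otimes u_i$. Then

$$c(i,j)\,c(j,i)=\Big(\frac\beta2+\langle u_i,u_j\rangle\Big)h(i,j)+\langle P_i,P_j\rangle+\langle R_i,R_j\rangle .$$

Indeed, both sides equal

$$\big(\beta+\langle u_i,u_j\rangle-\langle v_i,v_j\rangle\big)^2-\big(\langle u_i,v_j\rangle-\langle v_i,u_j\rangle\big)^2 .$$

Define $\Sigma(i,j)=\frac t2\,c(i,j)c(j,i)/h(i,j)$. Its diagonal is at most $1$, it vanishes at lags in $S$, and $\Sigma-t\beta/4$ is psd. Finally, $t\beta/4\ge t^2/8$. $\square$

#### 5.2.8. Proof of Lemma 5

Fix $x=(x_i)$. Let $W$ range over real matrices on $\mathcal I_L$ with $W_{ij}=0$ unless $j-i\in S$, and put

$$\Psi(W,\mu)=L^{-N}\int\sum_i\big[(y_i-(Wy)_i)^2-(y_i-f(x_i))^2\big]\,d\mu .$$

This function is convex and continuous in $W$. It is affine and weakly continuous in $\mu$, which ranges over a compact convex set. For fixed $\mu$, minimizing row by row gives $\inf_W\Psi=L^{-N}\sum_i\Delta_i(\theta_{x_i})\le B$.

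Under these conditions, the minimax theorem of Sion (1958) gives $\inf_W\max_\mu\Psi=\max_\mu\inf_W\Psi$. So some matrix $W(x)$ satisfies $\Psi(W(x),\mu)\le B+\eta$ for all $\mu$, and in particular for all point masses. Define

$$\hat Y=L^{-N}\sum_{i\in\mathcal I_L}\ \sum_{j\in\mathcal I_L}W_{ij}\big((\pi X_{k-i})_{k\in\mathcal I_L}\big)\,Y_{j-i}.$$

This is measurable, since $x$ takes finitely many values, and it uses only responses in $S$. By Jensen's inequality and stationarity, for every $f\in\mathcal F$,

$$\mathbb E(Y_0-\hat Y)^2\le L^{-N}\sum_i\mathbb E\Big(Y_i-\sum_jW_{ij}\big((\pi X_k)_k\big)Y_j\Big)^2\le\mathbb E\big(Y_0-f(\pi X_0)\big)^2+B+\eta.\qquad\square$$

## References

- Alon, N. and Roichman, Y. (1994). Random Cayley graphs and expanders. *Random Structures & Algorithms*, 5:271–284.
- arXiv:2612.33697 (2026). The direction of feedback can determine online learnability. Preprint.
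- Bandeira, A. S., Błasiok, J., Dmitriev, D., Faure, U., Kireeva, A., and Kunisky, D. (2025). The Lovász number of random circulant graphs. Preprint.
- Barak, B., Gopalan, P., Håstad, J., Meka, R., Raghavendra, P., and Steurer, D. (2015). Making the long code shorter. *SIAM Journal on Computing*, 44:1287–1324.
- Bergelson, V. and Lesigne, E. (2008). Van der Corput sets in $\mathbb Z^d$. *Colloquium Mathematicum*, 110:1–49.
- Biau, G. and Cadre, B. (2004). Nonparametric spatial prediction. *Statistical Inference for Stochastic Processes*, 7:327–349.
- Bouka, S. (2026). Spatial functional $k$-nearest-neighbour regression under polynomial dependence. arXiv:2610.02921.
- Bourgain, J. (1987). Ruzsa's problem on sets of recurrence. *Israel Journal of Mathematics*, 59:150–166.
- Chandgotia, N. and Weiss, B. (2021). Predictive sets. *Stochastics and Dynamics*, 21:2140006.
- Cohen, A., Merhav, N., and Weissman, T. (2007). Scanning and sequential decision making for multidimensional data, Part I. *IEEE Transactions on Information Theory*, 53:3001–3020.
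- Dabo-Niang, S., Rachdi, M., and Yao, A.-F. (2011). Kernel regression estimation for spatial functional random variables. *Far East Journal of Theoretical Statistics*, 37:77–113.
- Han, Y., Jana, S., and Wu, Y. (2023). Optimal prediction of Markov chains with and without spectral gap. *IEEE Transactions on Information Theory*, 69:3920–3959.
- Hanneke, S. (2022). Universally consistent online learning with arbitrarily dependent responses. arXiv:2203.06046.
- Kamae, T. and Mendès France, M. (1978). Van der Corput's difference theorem. *Israel Journal of Mathematics*, 31:335–342.
- Kříž, I. (1987). Large independent sets in shift-invariant graphs. *Graphs and Combinatorics*, 3:145–158.
- Lovász, L. (1979). On the Shannon capacity of a graph. *IEEE Transactions on Information Theory*, 25:1–7.
- Meister, A. (2016). Optimal classification and nonparametric regression for functional data. *Bernoulli*, 22:1729–1744.
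- Morvai, G., Yakowitz, S., and Györfi, L. (1996). Nonparametric inference for ergodic, stationary time series. *The Annals of Statistics*, 24:370–379.
- Nobel, A. B. (1999). Limits to classification and regression estimation from ergodic processes. *The Annals of Statistics*, 27:262–273.
- Ornstein, D. S. (1978). Guessing the next output of a stationary process. *Israel Journal of Mathematics*, 30:292–296.
- Rudelson, M. and Vershynin, R. (2008). On sparse reconstruction from Fourier and Gaussian measurements. *Communications on Pure and Applied Mathematics*, 61:1025–1045.
- Schoenberg, I. J. (1938). Metric spaces and positive definite functions. *Transactions of the American Mathematical Society*, 44:522–536.
- Sion, M. (1958). On general minimax theorems. *Pacific Journal of Mathematics*, 8:171–176.
- Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *The Annals of Statistics*, 10:1040–1053.
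- Ternynck, C. (2014). Spatial regression estimation for functional data with spatial dependency. *Journal de la Société Française de Statistique*, 155(2):138–160.
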